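\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mo}{mo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\title{\bf The Second Euler--Lagrange Equation on Time Scales\\ with a Sharp Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartosiewicz, Martins and Torres stated that local minimizers of a delta integral satisfy a second Euler--Lagrange equation on every time scale. As an identity, this fails on every time scale with at least three points other than an interval. We prove that, for any $C^1$ Lagrangian, convex or not, global minimizers satisfy the equation up to an explicit remainder that vanishes with the graininess $h$. For autonomous Lagrangians that are Lipschitz in the state and $C^{1,1}$ in the velocity, the remainder over a time $T$ is $O(\sqrt h\log(2+T/\sqrt h))$. For strongly convex Lagrangians with $C^{1,\alpha}$ dependence on the state, it is $O(h^{1/(2-\alpha)})$ on bounded intervals. Both rates are optimal. As an application, we bound the drift of the Noether quantities.
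\end{abstract}

\section{INTRODUCTION}

The calculus on time scales \cite{BP} treats differential and difference equations in one theory, and its calculus of variations \cite{Bohner,HZ} covers continuous, discrete and hybrid problems. Let $\T$ be a compact time scale with least point $a$ and greatest point $b$, and let $L:\R\times\R^n\times\R^n\to\R$ be of class $C^1$. We study the problem
\begin{equation}\label{P}
I[q]=\int_a^b L(t,q^\sigma(t),q^\Delta(t))\,\Delta t\longrightarrow\min,
\qquad q\in C^1_{rd},\quad q(a)=q_a,\quad q(b)=q_b .
\end{equation}
Along a trajectory, with $L$ and its partial derivatives evaluated at $(t,q^\sigma,q^\Delta)$, put
\[
\cH=-L+\partial_3L\cdot q^\Delta+\mu\,\partial_1L,
\qquad
\cR(s,t)=\cH(t)-\cH(s)+\int_s^t\partial_1L\,\Delta r .
\]
When $\T=[a,b]$, the identity $\cR\equiv0$ is the classical second Euler--Lagrange, or DuBois-Reymond, equation \cite{Cesari}. For autonomous $L$ it expresses conservation of energy. The main theorem of Bartosiewicz, Martins and Torres \cite[Theorem~5]{BMT} asserts that $\cH^\Delta=-\partial_1L$, that is, $\cR\equiv0$, for local minimizers on every time scale.

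That assertion is false, so it cannot be strengthened as it stands. Its proof changes the time variable to $t-c^Tq(t)$ and treats the transformed trajectory as a local minimizer. However, the competitors of the transformed problem correspond to trajectories on other time scales. Anerot, Cresson and Pierret \cite{ACP} pointed out that the equation is an additional constraint on extremals; see also \cite{ACHP} and the reply \cite{Torres}. Their corrected Noether law carries the defect as an integral term, without estimating it. In discrete mechanics an energy equation is recovered by making the nodes unknowns \cite{KMO}. For a constant step and very smooth data, backward error analysis gives near conservation of energy over long times, a property that variable steps generally destroy \cite[Chs.~VIII--IX]{HLW}. We know of no earlier estimate of $\cR$ on a general time scale.

Our main result (Theorem~\ref{main}) is such an estimate. Let $\mu\le h$, and let $\omega$ be a modulus of continuity of $(\partial_1L,\partial_3L)$ in time and velocity. Then every global minimizer satisfies
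\begin{equation}\label{intro}
|\cR(s,t)|\le C\,\delta\log\Bigl(2+\frac{t-s}{\delta}\Bigr),
\qquad\text{where }\ \delta=\omega(h/\delta).
\end{equation}
This holds for $0<t-s\le1$, and for all $s<t$ if $L$ is autonomous. It needs no convexity and no structure of $\T$. For $\omega(r)=r$ one has $\delta=\sqrt h$, so a change of order one in the energy takes a time $\exp(c/\sqrt h)$.

Theorem~\ref{convex} gives smaller remainders for strongly convex Lagrangians with $C^{1,\alpha}$ dependence on the state. On bounded intervals they are $h^\alpha$ for extremals and $h^{1/(2-\alpha)}$ for minimizers. Theorem~\ref{sharp} shows that these bounds for minimizers, and \eqref{intro} with $\omega(r)=r$, are optimal jointly in $h$ and in the horizon. Example~\ref{local} shows that local minimizers do not satisfy \eqref{intro}. Theorem~\ref{exact} gives the part of \cite[Theorem~5]{BMT} that is exactly true under its original hypotheses.

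The closest earlier idea is due to Khanin, Khmelev and Sobolevskii \cite{KKS}. They proved a sharp logarithmic bound for the velocities of continuous-time minimizers in bounded time-dependent potentials. Comparison on geometrically growing intervals, and a logarithmic velocity profile for the lower bound, appear in their work. In our lower bound the Lagrangian is autonomous and fixed, and the time scale supplies all the time dependence. We also use classical reparametrizations \cite{Cesari}, the vector rounding method of B\'ar\'any and Grinberg \cite{BG}, and a needle estimate in the spirit of the approximate maximum principle \cite{MS}.

Section~\ref{prel} collects the tools, Section~\ref{results} contains the results above, and Section~\ref{noether} applies them to Noether's theorem.

\section{PRELIMINARIES ON TIME SCALES}\label{prel}

We use the notation $\sigma$, $\mu$, $q^\Delta$, $C^1_{rd}$ of \cite{BP}, and write $\T'=\T\setminus\{b\}$. The unit of time is chosen so that $b-a\ge1$. The number $h>0$ is any upper bound for $\mu$. A \emph{gap} is an interval $(t,\sigma(t))$ with $\sigma(t)>t$.

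A \emph{minimizer} is a global minimizer of \eqref{P}. A \emph{local minimizer} is local for the norm $\sup|q^\sigma|+\sup|q^\Delta|$, as in \cite{BMT}. An \emph{extremal} is a $C^1_{rd}$ solution of the Euler--Lagrange equation $(\partial_3L)^\Delta=\partial_2L$. Every local minimizer is an extremal \cite{Bohner,HZ}.

For real $t\in[a,b)$ let
\[
t^-=\max(\T\cap[a,t]),\qquad t^+=\sigma(t^-),
\]
so that $t^-\le t\le t^+\le t^-+h$. For rd-continuous $F$ and $s,t\in\T$ one has $\int_s^tF\,\Delta r=\int_s^tF(r^-)\,dr$ \cite{CV}. We extend a trajectory $q$ affinely across the gaps and set
\begin{gather*}
v(t)=q^\Delta(t^-),\qquad z(t)=(t^-,q(t^+),v(t)),\qquad p(t)=\partial_3L(z(t)),\\
E(t)=p(t)\cdot v(t)-L(z(t)),\qquad D(t)=E(t)+\int_a^t\partial_1L(z(r))\,dr .
\end{gather*}
Then $\dot q=v$ almost everywhere, and the Euler--Lagrange equation reads
\begin{equation}\label{EL}
p(t)-p(s)=\int_{s^-}^{t^-}\partial_2L(z(r))\,dr .
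\end{equation}

For a Lipschitz curve $y:[a,b]\to\R^n$, let $\bar y$ agree with $y$ on $\T$ and be affine on the gaps. Put
\[
I[y]=\int_a^bL(t^-,y(t^+),\dot{\bar y}(t))\,dt,\qquad
J[y]=\int_a^bL(t^-,y(t^+),\dot y(t))\,dt .
\]
The two integrands agree almost everywhere on $\T$, and on every gap where $y$ is affine.

A minimizer $q$ satisfies $I[q]\le I[y]$ for every Lipschitz $y$ with the same end values. To see this, approximate $\dot y-\dot q$ boundedly and almost everywhere by continuous functions $g_k$ of integral zero. The restriction of $q+\int_a^\cdot g_k$ to $\T$ is admissible in \eqref{P}, and its action tends to $I[y]$ by dominated convergence. We may arrange that $\limsup\|g_k\|_\infty\le\|\dot y-\dot q\|_\infty$. Hence a local minimizer has the same property when $\|\dot y-\dot q\|_\infty$ is small enough.

The first lemma is the rounding theorem of \cite{BG} with a cost coordinate added.

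\begin{lemma}\label{round}
Let $A_1,\dots,A_k\subset\{x\in\R^n:|x|\le R\}\times\R$, and let $(m_i,c_i)$ belong to the convex hull of $A_i$. There are points $(x_i,e_i)\in A_i$ such that
\[
\Bigl|\sum_{i\le j}(x_i-m_i)\Bigr|\le2nR\quad(1\le j\le k),
\qquad \sum_{i\le k}e_i\le\sum_{i\le k}c_i .
\]
\end{lemma}

\begin{proof}
Represent each $(m_i,c_i)$ as the mean of a finitely supported probability on $A_i$. We modify these probabilities in stages $j=1,\dots,k$.

At stage $j$, consider all $j$-tuples of probabilities carried by the current supports in $A_1,\dots,A_j$ whose mean first components add up to $\sum_{i\le j}m_i$. They form a polytope that contains the current tuple. Replace that tuple by a vertex minimizing the sum of the mean second components. There are $j+n$ equality constraints, so a vertex has at most $j+n$ nonzero weights. Thus all but at most $n$ of its probabilities are point masses.

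After stage $k$, choose in each support a point with least second component. The total cost has never increased. Supports only shrink, so at most $n$ of $x_1,\dots,x_j$ differ from the means at stage $j$, each by at most $2R$.
\end{proof}

For an interval $W$, let $D_W$ be the mean of $D$ on $W$, and put $\mo(W)=|W|^{-1}\int_W|D-D_W|$. The second lemma is the usual dyadic estimate for mean oscillations.

\begin{lemma}\label{chain}
Let $\tau=t-s>0$ and $\tau_0>0$. Suppose that $|D(r)-D(r')|\le A$ whenever $|r-r'|\le2\tau_0$, and that $\mo(W)\le m(|W|)$ for all intervals $W\subset[s,t]$ with $|W|\ge\tau_0$. Then
\[
|D(t)-D(s)|\le2A+4\sum_{j\ge0:\ 2^{-j}\tau\ge\tau_0}m(2^{-j}\tau).
\]
\end{lemma}

\begin{proof}
We may assume $\tau\ge\tau_0$. Put $W_j=[s,s+2^{-j}\tau]$, and let $k$ be the last index with $|W_k|\ge\tau_0$. Then $|D(s)-D_{W_k}|\le A$ and $|D_{W_{j+1}}-D_{W_j}|\le2\mo(W_j)$. Summing bounds $|D(s)-D_{W_0}|$. The same argument applies at $t$.
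\end{proof}

\section{MAIN RESULTS}\label{results}

Let $q$ be a trajectory with $|q^\Delta|\le M$. Let $X\subset\R^n$ be a convex set containing all points within distance $1$ of $q(\T)$, and put $\Omega=[a,b]\times X\times\{|v|\le M+1\}$. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. Our basic hypothesis is the following.

\begin{itemize}
\item[(A)] On $\Omega$ we have $|\partial_1L|\le\Lambda$, $|\partial_2L|\le\Lambda$ and
\[
|\partial_iL(t,x,v)-\partial_iL(t',x,v')|\le\Lambda\,\omega(|t-t'|+|v-v'|),\qquad i=1,3.
\]
\end{itemize}

Taking $X$ compact, we see that \emph{every} $C^1$ Lagrangian satisfies (A) for some $\Lambda$ and $\omega$. In the upper bounds, $C$ and the constants in $O(\cdot)$ depend only on $n,M,\Lambda$, and on $\alpha$ where it occurs. An interval $W\subset[a,b]$ is called \emph{allowed} if $|W|\le1$ or if $L$ does not depend on $t$.

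Under (A) we have $\cR(s,t)=D(t)-D(s)+O(h)$, so it is enough to estimate $D$. For an extremal, \eqref{EL} gives
\begin{equation}\label{plip}
|p(t)-p(s)|\le\Lambda|t^--s^-|\le\Lambda(|t-s|+h).
\end{equation}

\subsection{The equation with remainder}

We begin with a needle variation.

\begin{lemma}\label{needle}
Let $q$ be an extremal, assume {\rm(A)}, and let $|w|\le M$. Let $t<t'$ be points of $\T$, put $d=t'-t$, and let $W\supset[t,t']$ be an interval with endpoints in $\T$. Define $y$ by $y=q$ outside $W$, $\dot y=w$ on $(t,t')$, and $\dot y=v-\eta$ on the rest of $W$, where $\eta=(|W|-d)^{-1}\int_t^{t'}(w-v)$. If $d$ and $d/|W|$ are small in terms of $M$, then
\begin{multline*}
I[y]-I[q]\le\int_t^{t'}\bigl[L(r^-,q(r^+),w)-L(z(r))-p(t)\cdot(w-v(r))\bigr]dr\\
+Cd\bigl(|W|+\omega(d/|W|)\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
The curve $y$ is affine on the gaps, $|\eta|\le4Md/|W|$, and $|y-q|\le4Md$. Replacing $y(r^+)$ by $q(r^+)$ in the action therefore costs $O(d|W|)$. On $W\setminus[t,t']$, (A) and \eqref{plip} give
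\[
L(r^-,q(r^+),v(r)-\eta)-L(z(r))\le-p(t)\cdot\eta+\Lambda|\eta|\bigl(|W|+\omega(|\eta|)\bigr).
\]
Integrate, and use $\omega(Cr)\le C\omega(r)$ for $C\ge1$.
\end{proof}

\begin{theorem}[the second Euler--Lagrange equation with remainder]\label{main}
There are $\delta_0,C>0$, depending only on $n,M,\Lambda$, with the following property. Let $q$ be a minimizer of \eqref{P}, assume {\rm(A)}, and let $\delta>0$ be the solution of $\delta=\omega(h/\delta)$. If $\delta\le\delta_0$, then
\[
|\cR(s,t)|\le C\,\delta\log\Bigl(2+\frac{t-s}{\delta}\Bigr)
\]
for all $s<t$ in $\T'$ such that $[s,t]$ is allowed.
\end{theorem}

\begin{proof}
Put $\eps=h/\delta$. Since $\omega(\eps)=\delta<1$, concavity gives $\eps\le\delta$. Thus
\[
\eps\,\omega(\eps)=h,\qquad \eps^2\le h\le\eps,\qquad h\le\delta^2 .
\]
We take $\delta_0$ so small that all the points at which (A) is used lie in $\Omega$.

\medskip\noindent\emph{Step 1: short times.}
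Let $t\in\T'$ and $|w|\le M$. If $t$ is right-scattered, take $t'=\sigma(t)$. Otherwise let $t'\downarrow t$ in $\T$. Since $2h\le\delta$ and $b-a\ge1$, there is an interval $W\supset[t,t']$ with endpoints in $\T$ and $\delta\le|W|\le2\delta$. We have $d/|W|\le\eps$. Apply Lemma~\ref{needle} and divide by $d$, using rd-continuity in the right-dense case. Minimality gives
\[
p(t)\cdot w-L(t,q^\sigma(t),w)\le E(t)+C\delta .
\]
Take $w=v(s)$ with $s\in\T'$. By (A) and \eqref{plip}, the left side is $E(s)+O(|t-s|+h)$. Exchanging $s$ and $t$, and recalling that $E(t)=E(t^-)$, we obtain
\begin{equation}\label{short}
|D(t)-D(s)|\le C(\delta+|t-s|),\qquad s,t\in[a,b).
\end{equation}

\medskip\noindent\emph{Step 2: a change of time.}
Let $W$ be an allowed interval of length $\tau\ge\delta$. We shall prove that
\begin{equation}\label{bmo}
\mo(W)\le C\delta .
\end{equation}
Let $\psi=\operatorname{sign}(D-D_W)$. Define $\varphi$ by $\varphi=0$ outside $W$ and $\dot\varphi=\frac\eps2(\psi-\psi_W)$ on $W$. Then $|\dot\varphi|\le\eps$ and $|\varphi|\le\eps\tau$. Integration by parts gives
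\begin{equation}\label{first}
\int_W\bigl(\partial_1L(z)\varphi-E\dot\varphi\bigr)dt=-\int_WD\dot\varphi\,dt=-\tfrac12\eps\tau\mo(W).
\end{equation}
Put $S(t)=t+\varphi(t)$ and $y=q\circ S^{-1}$. Let $W'\supset W$ be an interval with endpoints in $\T$ and $|W'|\le\tau+2h\le3\tau$. For $s=S(t)\in W'$ define
\[
w(s)=\frac{v(t)}{1+\dot\varphi(t)},\qquad
\Gamma(s)=L(z(t))+\partial_1L(z(t))\varphi(t)+p(t)\cdot(w(s)-v(t)).
\]
Then $\dot y=w$ almost everywhere. Because $W$ is allowed, $\partial_1L\,\varphi\dot\varphi=O(\eps^2)$. Changing variables and using \eqref{first}, we find
\begin{equation}\label{Gamma}
\int_{W'}\Gamma\,ds=\int_{W'}L(z)\,dt-\tfrac12\eps\tau\mo(W)+O(\eps^2\tau).
\end{equation}

Next suppose that $s'\in[a,b]$, $|s'-s|+|x-y(s)|=O(h)$ and $|\eta|=O(\eps)$. Then
\begin{equation}\label{taylor}
L(s',x,w(s)-\eta)\le\Gamma(s)-p(t)\cdot\eta+Ch .
\end{equation}
Indeed, $y(s)=q(t)$, so replacing $x$ by $q(t^+)$ costs $O(h)$. We then expand at $z(t)$ in the first and third variables. The velocity increment is $O(\eps)$. The time increment is $\varphi(t)+O(h)$, which is $O(\eps)$ if $\tau\le1$ and is irrelevant if $L$ is autonomous. The Taylor remainder is therefore $O(\eps\omega(\eps))=O(h)$.

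\medskip\noindent\emph{Step 3: returning to the time scale.}
The curve $y$ is not affine on the gaps. Without convexity we cannot average its velocity over a gap, so we select one of its values instead.

Let $a'=\min W'$ and $p_0=p(a')$. Take finitely many gaps $G_1,\dots,G_k$ in $W'$, listed from left to right. The mean of a bounded measurable map into $\R^{n+1}$ lies in the convex hull of its range. So Lemma~\ref{round} applies, with $R=2Mh$, to
\[
A_i=\bigl\{|G_i|\,\bigl(w(s),\ \Gamma(s)-p_0\cdot w(s)\bigr):s\in G_i\bigr\},
\qquad (m_i,c_i)=\int_{G_i}(w,\ \Gamma-p_0\cdot w)\,ds .
\]
It provides points $s_i\in G_i$. Write $s^*=s_i$ for $s\in G_i$, and $s^*=s$ elsewhere in $W'$. Put
\[
\eta=\frac1{|W'|}\int_{W'}\bigl(w(s^*)-w(s)\bigr)ds .
\]
The two conclusions of the lemma give
\begin{equation}\label{rounded}
\sup_{s\in W'}\Bigl|\int_{a'}^s\bigl(w(r^*)-w(r)\bigr)dr\Bigr|\le Ch,
\qquad
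\int_{W'}\bigl(\Gamma(s^*)-p_0\cdot\eta\bigr)ds\le\int_{W'}\Gamma\,ds .
\end{equation}
In particular $|\eta|\le Ch/\tau\le C\eps$.

Define $u=q$ outside $W'$ and $\dot u(s)=w(s^*)-\eta$ on $W'$. This curve is Lipschitz, is affine on each $G_i$, and satisfies $|u-y|\le Ch$. Apply \eqref{taylor} at the point $s^*$, with $s'=s^-$ and $x=u(s^+)$. Since $|p-p_0|\,|\eta|\le C\tau\cdot h/\tau$ on $W'$, we get
\[
L(s^-,u(s^+),\dot u(s))\le\Gamma(s^*)-p_0\cdot\eta+Ch
\]
for almost every $s\in W'$. By \eqref{rounded} and \eqref{Gamma},
\[
J[u]-I[q]\le-\tfrac12\eps\tau\mo(W)+Ch\tau ,
\]
with $C$ independent of the selected gaps.

The integrands of $I[u]$ and $J[u]$ differ only on the unselected gaps in $W'$, and they are bounded independently of the selection. The total length of those gaps can be made arbitrarily small. Since $I[u]\ge I[q]$, we conclude that $\mo(W)\le Ch/\eps=C\delta$. This is \eqref{bmo}.

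The theorem follows from \eqref{short}, \eqref{bmo} and Lemma~\ref{chain} with $\tau_0=\delta$.
\end{proof}

As $h\to0$ we have $\delta\to0$. If $\T$ is an interval, $h$ may be arbitrarily small, and we recover $\cR\equiv0$. For autonomous problems we obtain a substitute for the second Erdmann condition. Put
\[
\Phi_0(h,T)=\sqrt h\,\log\bigl(2+T/\sqrt h\bigr).
\]

\begin{corollary}[the second Erdmann condition with remainder]
Let $L$ be autonomous and satisfy {\rm(A)} with $\omega(r)=r$, and let $h\le\delta_0^2$. Along a minimizer, the oscillation of $-L+\partial_3L\cdot q^\Delta$ on $\T'$ is at most $C\Phi_0(h,b-a)$.
\end{corollary}

\subsection{Strongly convex Lagrangians}

For $0<\alpha\le1$ consider the following hypothesis.
\begin{itemize}
\item[(B$_\alpha$)] On $\Omega$ we have $|\partial_1L|,|\partial_2L|\le\Lambda$, the maps $\partial_1L$ and $\partial_3L$ are $\Lambda$-Lipschitz, and
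\begin{gather*}
|\partial_2L(t,x,v)-\partial_2L(t',x',v')|\le\Lambda\bigl(|t-t'|+|x-x'|^\alpha+|v-v'|\bigr),\\
\bigl(\partial_3L(t,x,v)-\partial_3L(t,x,v')\bigr)\cdot(v-v')\ge\Lambda^{-1}|v-v'|^2 .
\end{gather*}
\end{itemize}
Put $\gamma=\alpha/(2-\alpha)$ and
\[
\Phi_\alpha(h,T)=h+\sqrt h\,\log\bigl(1+(T\sqrt h)^\gamma\bigr).
\]
This is comparable to $(hT^\alpha)^{1/(2-\alpha)}$ for $1\le T\le h^{-1/2}$, and to $\sqrt h\log(2T\sqrt h)$ for larger $T$.

\begin{theorem}\label{convex}
Assume {\rm(B$_\alpha$)}, and let $h$ be small in terms of $n,M,\Lambda$. Let $s<t$ be points of $\T'$.
\begin{enumerate}
\item[(i)] If $q$ is an extremal, then $|\cR(s,t)|\le C\bigl(h+(t-s)h^\alpha\bigr)$.
\item[(ii)] If $q$ is a minimizer and $[s,t]$ is allowed, then $|\cR(s,t)|\le C\Phi_\alpha(h,t-s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Strong convexity, \eqref{plip} and the Lipschitz bound on $\partial_3L$ give
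\begin{equation}\label{vlip}
|v(t)-v(s)|\le C(|t-s|+h),\qquad s,t\in[a,b).
\end{equation}

(i) On $\T'$ put $\ell(t)=L(t,q(t),v(t))$ and $G(t)=p(t)\cdot v(t)-\ell(t)+\int_a^t\partial_1L(z)\,dr$. Then $G=D+O(h)$. Suppose first that $t-s\le2h$. By \eqref{vlip}, the gradient of $L$ at all the points involved is within $O(h^\alpha)$ of its value at $z(s)$. With the derivatives taken at $z(s)$, and up to errors $O(h^{1+\alpha})$,
\begin{align*}
\ell(t)-\ell(s)&=(t-s)\bigl(\partial_1L+\partial_2L\cdot v(t)\bigr)+p(s)\cdot(v(t)-v(s)),\\
p(t)\cdot v(t)-p(s)\cdot v(s)&=(t-s)\,\partial_2L\cdot v(t)+p(s)\cdot(v(t)-v(s)),\\
\int_s^t\partial_1L(z)\,dr&=(t-s)\,\partial_1L .
\end{align*}
Hence $G(t)-G(s)=O(h^{1+\alpha})$. In general, the points $(s+jh)^-$ divide $[s,t]$ into at most $1+(t-s)/h$ pieces of length at most $2h$. Summing gives (i).

(ii) Let $W$ be allowed, of length $\tau\ge h$, and let $h\le\eps\le\sqrt h$. With this $\eps$, define $\varphi$, $S$, $y$ and $W'$ as in Step~2 above. Jensen's inequality on each gap gives $J[q]=I[q]\le I[y]\le J[y]$. Write
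\[
J[y]=J_0[y]+\int_a^be_y\,ds,\qquad J_0[y]=\int_a^bL(s,y,\dot y)\,ds,
\]
where $e_y(s)=L(s^-,y(s^+),\dot y(s))-L(s,y(s),\dot y(s))$.

Substitute $s=S(t)$ in $J_0[y]$ and expand at $(t,q(t),v(t))$. Since $W$ is allowed, this gives
\[
J_0[y]-J_0[q]=\int_W\bigl[\partial_1L\,\varphi+(L-\partial_3L\cdot v)\dot\varphi\bigr](t,q(t),v(t))\,dt+O(\eps^2\tau).
\]
Replacing the argument by $z(t)$ costs $O(h\eps\tau)$. By \eqref{first},
\[
J_0[y]-J_0[q]\le-\tfrac12\eps\tau\mo(W)+C\eps^2\tau .
\]

Next let $Z_\theta$, $0\le\theta\le1$, be the affine path from $(s,y(s),\dot y(s))$ to $(s^-,y(s^+),\dot y(s))$. Then
\[
e_y(s)=\int_0^1\Bigl[\partial_1L(Z_\theta)(s^--s)+\partial_2L(Z_\theta)\cdot\int_s^{s^+}\dot y\,dr\Bigr]d\theta ,
\]
and likewise for $e_q$. Both are $O(h)$, and they agree outside $W'$. Moreover $|y-q|\le M\eps\tau$, and $|\dot y-\dot q|\le C(\eps+\eps\tau)$ by \eqref{vlip}. If $\eps\tau\le1$, (B$_\alpha$) therefore gives $|e_y-e_q|\le Ch(\eps+(\eps\tau)^\alpha)$. In all cases we conclude that
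\begin{equation}\label{bmo2}
\mo(W)\le C\Bigl(\eps+\frac h\eps\min\{1,(\eps\tau)^\alpha\}\Bigr).
\end{equation}

For $\tau\ge\tau_0:=h^{1-\alpha}$ choose
\[
\eps=\min\{\sqrt h,\ (h\tau^\alpha)^{1/(2-\alpha)}\}=\sqrt h\,\min\{1,(\tau\sqrt h)^\gamma\}.
\]
We have $\eps\ge h$, because $h\tau^\alpha\ge h^{1+\alpha(1-\alpha)}\ge h^{2-\alpha}$. Then \eqref{bmo2} becomes $\mo(W)\le C\eps$. By (i), $D$ oscillates by $O(h)$ on intervals of length $2\tau_0$. Lemma~\ref{chain} now gives (ii), since $\sum_{j\ge0}\min\{1,(2^{-j}x)^\gamma\}\le C\log(1+x^\gamma)$.
\end{proof}

\subsection{Sharpness}

The lower bound rests on a binary pattern that is badly matched with all its relevant translates.

\begin{lemma}\label{code}
Let $c_0=1/20000$. For all $N\ge N_0$, an absolute constant, and all $1\le K\le e^{c_0N}$, there is a sequence $\beta\in\{0,1\}^\Z$ with the following property. For all integers $i,k$ with $1\le i\le K$ and $2\le|k|\le2KN$, there are at least $c_0N$ indices $j\in[(i-1)N+1,\,iN-2]$, at mutual distance at least $3$, such that
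\[
\beta_{j-1}=\beta_j=\beta_{j+1}=0,\qquad\beta_{j+k}=1 .
\]
\end{lemma}

\begin{proof}
Choose the $\beta_j$ independently and uniformly, and fix $i,k$. Each four-element set $\{j-1,j,j+1,j+k\}$ meets at most ten others. So for $N\ge24$ we can select $m\ge N/12$ disjoint ones with $j$ in the given range. They define independent events of probability $1/16$. By Hoeffding's inequality \cite{Hoeffding}, the probability that fewer than $m/32$ of them occur is at most $e^{-m/512}\le e^{-N/6144}$. There are at most $4K^2N$ pairs $(i,k)$, and $4Ne^{2c_0N-N/6144}<1$ for large $N$. Finally, $m/32\ge c_0N$.
\end{proof}

\begin{theorem}\label{sharp}
Let $0\le\alpha\le1$. There are $c,h_0,T_0>0$ and $f\in C^\infty(\R)$ such that
\[
L(x,v)=\tfrac12v^2+f(x)v
\]
has the following properties. With $X=\R$ and $M=20$, it satisfies {\rm(A)} with $\omega(r)=r$, and also {\rm(B$_\alpha$)} if $\alpha>0$. For all $h\le h_0$ and $T\ge T_0$, there are a time scale with endpoints $0,T$ and $\mu\le h$, and a minimizer with $|q^\Delta|\le20$, such that
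\[
\sup_{s,t\in\T'}|\cR(s,t)|\ge c\,\min\{1,\Phi_\alpha(h,T)\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the Lagrangian.}
Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. For each $\ell\in\{1,\frac12,\frac14,\dots\}$ and each pair $N,K$ as in Lemma~\ref{code}, consider the function
\[
\ell^\alpha\sum_{|j|\le3KN}\beta_j\,\chi(x/\ell-j)\qquad\text{on }[-3KN\ell,(3KN+1)\ell].
\]
Place translates of these countably many functions on intervals at mutual distance at least $1$. Let $g$ be the resulting function, extended by zero. Then $g$ is smooth, $0\le g\le1$, and $g$ is uniformly $\alpha$-H\"older if $\alpha>0$. Take $f'=g$. The stated hypotheses hold, and $\cH=\frac12v^2$.

Let $F'=f$, and let $y$ be Lipschitz and affine on the gaps. Integration by parts on each gap gives
\[
I[y]=F(y(b))-F(y(a))+\frac12\int_a^b\dot y^2\,dt+P[y].
\]
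Here $P[y]$ is a sum over the gaps. A gap across which $y$ moves from $x$ to $x'$ contributes
\begin{equation}\label{penalty}
\int_x^{x'}g(u)(u-x)\,du\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: the time scale.}
Put $\kappa=c_0/96$. Let $K_0\ge4$ be an integer such that $\sqrt{2(1+\log K)}\le\frac\kappa4\log K$ for all $K\ge K_0$. Suppose that $\ell\in[h,1]$ is dyadic and that
\begin{equation}\label{param}
N=\lceil(h\ell^\alpha)^{-1/2}\rceil\ge N_0,\qquad K_0\le K\le e^{c_0N},\qquad KN\ell\le T .
\end{equation}
Translate the $x$-axis so that the pattern belonging to $(\ell,N,K)$ is in its original position. Put
\[
w_i=1+\frac\kappa N\log i\in[1,2],\qquad1\le i\le K .
\]
Let $y_0$ start from $0$ at time $0$ and move with speed $w_i$ through $[(i-1)N\ell,iN\ell]$. After that, let it keep the speed $w_K$ until time $T$. Put $t_j=y_0^{-1}(j\ell)$ for $0\le j\le KN$, and $B_i=[t_{(i-1)N},t_{iN}]$. Thus $N\ell/2\le|B_i|\le N\ell$.

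Form $\T$ from $[0,T]$ as follows. For each $0\le j<KN$ with $\beta_j=0$, replace $[t_j,t_{j+1}]$ by a uniform grid with $m=\lceil\ell/h\rceil\le2\ell/h$ steps. Then $\mu\le h$ and $P[y_0]=0$.

Impose the end values of $y_0$. Making a curve affine on each component of $\T$ does not increase $I$, and what remains is a coercive problem in finitely many variables. Hence there is a minimizer $q$ among Lipschitz curves that is affine on each component, and so belongs to $C^1_{rd}$.

Put $\xi=q-y_0$ and $\zeta_i=\xi(t_{iN})/\ell$. From $I[q]\le I[y_0]$ and summation by parts,
\begin{equation}\label{compare}
\frac12\int_0^T\dot\xi^2+P[q]\le\ell\sum_{i=1}^{K-1}(w_{i+1}-w_i)\zeta_i\le\frac{\kappa\ell}N\,\Sigma,
\qquad\Sigma:=\sum_{i=1}^K\frac{|\zeta_i|}i .
\end{equation}
Let $Z=\max|\zeta_i|$. The middle term is at most $\ell Z$, while $\ell^2Z^2\le KN\ell\int\dot\xi^2$. Therefore $Z\le2KN$.

\medskip\noindent\emph{Step 3: the cost of a displacement.}
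Suppose that $|\zeta_i|\ge2$, and let $k$ be an integer nearest to $\zeta_i$. Then $2\le|k|\le2KN$. If $|\xi-\ell\zeta_i|>\ell/2$ somewhere in $B_i$, then $\int_{B_i}\dot\xi^2\ge\ell/(4N)$.

Otherwise $|\xi-k\ell|\le\ell$ throughout $B_i$. Let $j$ be one of the indices given by Lemma~\ref{code}. The part of $\T$ in $[t_{j-1},t_{j+2}]\subset B_i$ is a grid with $3m$ steps, and
\[
q(t_{j-1})\le(j+k)\ell,\qquad q(t_{j+2})\ge(j+k+1)\ell .
\]
So these $3m$ steps of $q$ cover an interval of length $\ell/2$ on which $g=\ell^\alpha$. By \eqref{penalty}, a step that overlaps this interval in a length $d$ contributes at least $\ell^\alpha d^2/2$. By the Cauchy--Schwarz inequality, the $3m$ steps contribute at least
\[
\frac{\ell^{2+\alpha}}{24m}\ge\frac{h\ell^{1+\alpha}}{48}\ge\frac{\ell}{48N^2}.
\]
Different indices $j$ use different gaps. Hence the gaps in $B_i$ contribute at least $c_0\ell/(48N)$ to $P[q]$.

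Put $\nu=\#\{i:|\zeta_i|\ge2\}$ and $Q=\sum_{i=1}^K(\zeta_i-\zeta_{i-1})^2$. We also have $\int\dot\xi^2\ge\ell Q/N$. Use one half of the kinetic term for this bound and the other half for the alternative above. The left side of \eqref{compare} is then at least $2\kappa\ell(Q+\nu)/N$, so that
\[
2(Q+\nu)\le\Sigma .
\]
Since $\zeta_0=0$, Hardy's inequality gives $\sum(\zeta_i/i)^2\le4Q$. Splitting $\Sigma$ according to whether $|\zeta_i|<2$, we get
\[
\Sigma\le2(1+\log K)+2\sqrt{\nu Q}\le2(1+\log K)+\Sigma/2 .
\]
Thus $\Sigma\le4(1+\log K)$, and \eqref{compare} yields
\begin{equation}\label{L2}
\int_0^T\dot\xi^2\le\frac{\ell(1+\log K)}N\le1 .
\end{equation}

\medskip\noindent\emph{Step 4: energy drift and velocity bound.}
Put $\theta=\kappa N^{-1}\log K$. By \eqref{L2}, each $B_i$ contains a set of positive measure on which
\[
|v-w_i|\le N^{-1}\sqrt{2(1+\log K)}\le\theta/4 .
\]
Comparing $B_1$ with $B_K$, where $w_1=1$ and $w_K=1+\theta$, we obtain
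\begin{equation}\label{lower}
\sup|\cR|\ge\frac\theta2=\frac{\kappa\log K}{2N}.
\end{equation}
For $0\le t-s\le1$, equation \eqref{EL} with $p=v+f(q^\sigma)$ and the bound \eqref{L2} give
\[
|v(t)-v(s)|\le2\int_{s^-}^{t^+}|v|\,dr\le2(6+\sqrt3)<16 .
\]
By \eqref{L2} again, every unit interval in $[0,T]$ contains a point where $|v|\le3$. Hence $|v|\le20$ everywhere.

\medskip\noindent\emph{Step 5: the parameters.}
Take $T_0=4K_0$. Take $h_0\le1/2$ so small that $N\ge h^{-1/2}$ implies $N\ge N_0$ and $e^{c_0N}\ge K_0$. Given $\ell$, put $K=\lfloor\min\{T/(N\ell),e^{c_0N}\}\rfloor$. If $T/(N\ell)\ge K_0$, then \eqref{param} holds, and \eqref{lower} gives
\begin{equation}\label{lower2}
\sup|\cR|\ge c\min\Bigl\{1,\frac1N\log\frac T{N\ell}\Bigr\}.
\end{equation}
Note that $N\le2(h\ell^\alpha)^{-1/2}$.

If $\alpha=0$, choose the dyadic $\ell\in[h,2h)$. Then $N\ell\le4\sqrt h$, and \eqref{lower2} is the required bound.

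If $\alpha>0$, choose the largest dyadic $\ell\le1$ with $\ell^{1-\alpha/2}\le T\sqrt h/(2K_0)$. The dyadic number in $[h,2h)$ satisfies this inequality, so $\ell\ge h$. Also $T/(N\ell)\ge K_0$. There are two cases.
\begin{itemize}
\item If $\ell=1$, then $T\sqrt h\ge2K_0$ and $N^{-1}\log(T/N)\ge\frac12\sqrt h\log(T\sqrt h/2)\ge c\,\Phi_\alpha(h,T)$.
\item If $\ell<1$, maximality gives $\ell^{\alpha/2}\ge c(T\sqrt h)^\gamma$. Hence $N^{-1}\ge c\sqrt h(T\sqrt h)^\gamma\ge c\,\Phi_\alpha(h,T)$, because $T\ge1$ and $\gamma\le1$.
\end{itemize}
In both cases \eqref{lower2} finishes the proof.
\end{proof}

\begin{remark}
For $\alpha>0$ and $T\ge2K_0h^{-1/2}$, only the patterns with $\ell=1$ are used. Keeping only those gives a function $g$ all of whose derivatives are bounded. So no finite number of further derivative bounds on $L$ improves the long-time rate $\sqrt h\log(T\sqrt h)$.
\end{remark}

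\subsection{Local minimizers}

The next example shows that Theorem~\ref{convex}(i) is sharp, and that Theorems~\ref{main} and \ref{convex}(ii) need more than local minimality.

\begin{ex}\label{local}
Let $0\le\alpha\le1$ and $\T=\{0,h,\dots,mh\}$, with $1\le T=mh\le h^{-\alpha}$. Put
\[
v_k=(1+h^{1+\alpha})^k\in[1,e],\qquad x_0=0,\qquad x_{k+1}=x_k+hv_k\qquad(0\le k<m).
\]
Let $\vartheta$ be smooth and supported in $(-\frac12,\frac12)$, with $\vartheta(u)=u$ near $0$. Take $L=\frac12v^2+f(x)v$, where $f(x)=h^{1+\alpha}\sum_k\vartheta((x-x_k)/h)$. Then (A) with $\omega(r)=r$, and (B$_\alpha$) if $\alpha>0$, hold with constants independent of $h$ and $T$.

For small $\xi_k$ with $\xi_0=\xi_m=0$, the terms of $I[x+\xi]$ that are linear in $\xi$ cancel, because $v_{k+1}-v_k=h^{1+\alpha}v_k$. What remains is
\[
I[x+\xi]-I[x]=\tfrac12(h^{-1}+h^\alpha)\sum_k(\xi_{k+1}-\xi_k)^2 .
\]
So $x$ is a strict local minimizer. Nevertheless,
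\[
\cR(0,T-h)=\tfrac12(v_{m-1}^2-1)\ge(T-h)h^\alpha .
\]
For $\alpha=0$ and $T=1$, this does not tend to zero with $h$.
\end{ex}

Under the original hypotheses of \cite{BMT}, the equation survives along the right-dense points. For $\T=[a,b]$, part (i) below is the classical theorem.

\begin{theorem}\label{exact}
\begin{enumerate}
\item[(i)] Let $L\in C^1$, let $q$ be a local minimizer, and let $t\in\T'$ be right-dense. Then $\cR(t,s)=o(|s-t|)$ as $s\to t$ through right-dense points.
\item[(ii)] Suppose that $\T$ has at least three points and is not an interval. Then, for $L=\frac12v^2+xv$ or for $L=\frac12v^2+x$, the unique minimizer with $q(a)=0$ and $q(b)=1$ has $\cR\not\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For right-dense $r\in\T'$ put $k(r,w)=p(r)\cdot w-L(r,q(r),w)$, so that $\cH(r)=k(r,v(r))$. Apply Lemma~\ref{needle} at $r$, letting first $d\to0$ and then $|W|\to0$. This gives $k(r,w)\le\cH(r)$ whenever $|w|\le M$ and $|w-v(r)|\le\varrho$, where $\varrho>0$ does not depend on $r$. Since $v$ is continuous at $t$ along $\T$, every right-dense $s$ near $t$ satisfies
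\[
k(s,v(t))-k(t,v(t))\le\cH(s)-\cH(t)\le k(s,v(s))-k(t,v(s)).
\]
We have $q(s)-q(t)=(s-t)v(t)+o(|s-t|)$ and, by \eqref{EL}, $p(s)-p(t)=(s-t)\partial_2L(z(t))+o(|s-t|)$. So both outer terms equal $-(s-t)\partial_1L(z(t))+o(|s-t|)$. This proves (i).

(ii) For the first Lagrangian, $I[q]=\frac12+\frac12\int_a^b(1+\mu)(q^\Delta)^2\Delta t$. The minimizer has $q^\Delta=c/(1+\mu)$ with $c>0$. Thus $\cH=\frac12(q^\Delta)^2$ is constant on $\T'$ only if $\mu$ is. In that case $\T$ is a uniform grid, with some step $h>0$. For the second Lagrangian the minimizer then satisfies $v(t+h)=v(t)+h$, and $\cH=\frac12v^2-q^\sigma$ gives $\cH(t+h)-\cH(t)=-h^2/2$.
\end{proof}

\section{AN APPLICATION: NOETHER'S THEOREM}\label{noether}

Consider a family of transformations with generator $\theta\,\partial_t+\xi\cdot\partial_x$. Evaluate $\theta$ and $\xi$ along a trajectory $q$, and assume that the resulting functions are $C^1_{rd}$. By \cite[Lemma~1]{BMT}, invariance of $I$ means that
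\begin{equation}\label{inv}
\partial_1L\,\theta+\partial_2L\cdot\xi^\sigma+p\cdot\xi^\Delta-E\,\theta^\Delta=0 .
\end{equation}
The quantity proposed in \cite{BT,BMT} as a constant of motion is $\mathcal N=p\cdot\xi-\cH\,\theta$. The identity below is a counterpart, for problem \eqref{P}, of the corrected law of \cite{ACP}. The new point is the bound.

\begin{theorem}[Noether's theorem with remainder]
Let $q$ be an extremal satisfying \eqref{inv}. For $s<t$ in $\T'$,
\[
\mathcal N(t)-\mathcal N(s)=\int_s^t\cR(s,r)\,\theta^\Delta(r)\,\Delta r-\cR(s,t)\,\theta(t).
\]
If $q$ is a minimizer, the hypotheses of Theorem~\ref{main} hold and $[s,t]$ is allowed, then
\[
|\mathcal N(t)-\mathcal N(s)|\le C\delta\log\Bigl(2+\frac{t-s}\delta\Bigr)\Bigl(|\theta(t)|+\int_s^t|\theta^\Delta|\,\Delta r\Bigr).
\]
Under the hypotheses of Theorem~\ref{convex}(ii), the factor $\delta\log(2+(t-s)/\delta)$ may be replaced by $\Phi_\alpha(h,t-s)$.
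\end{theorem}

\begin{proof}
Put $A(r)=\cH(s)-\int_s^r\partial_1L\,\Delta r'$, so that $\cH(r)=A(r)+\cR(s,r)$. The product rule, the Euler--Lagrange equation, the relation $\theta^\sigma=\theta+\mu\theta^\Delta$ and \eqref{inv} give
\[
(p\cdot\xi-A\theta)^\Delta=\partial_2L\cdot\xi^\sigma+p\cdot\xi^\Delta+\partial_1L\,\theta^\sigma-A\theta^\Delta=(\cH-A)\theta^\Delta .
\]
Integration from $s$ to $t$ gives the identity. The bounds follow from Theorems~\ref{main} and \ref{convex}.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}

On a general time scale, the second Euler--Lagrange equation holds for minimizers with a remainder controlled by the largest graininess. For autonomous problems the remainder grows only logarithmically with the horizon, whereas for local minimizers it can grow linearly. The rates $\Phi_\alpha$, $0\le\alpha\le1$, are optimal in the whole range where they are at most of order one.

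Two questions remain open. We have proved that Theorem~\ref{main} is sharp only for $\omega(r)=r$, and the optimal power of the logarithm for other moduli is unknown. We also do not know whether the rate $h^{1/(2-\alpha)}$ persists without convexity.

\begin{thebibliography}{99}

\bibitem{ACHP} B. Anerot, J. Cresson, K. Hariz Belgacem and F. Pierret, Noether's-type theorems on time scales, \emph{J. Math. Phys.} 61 (2020), 113502.

\bibitem{ACP} B. Anerot, J. Cresson and F. Pierret, A time scales Noether's theorem, arXiv:1609.02698.

\bibitem{BG} I. B\'ar\'any and V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, \emph{Linear Algebra Appl.} 41 (1981), 1--9.

\bibitem{BMT} Z. Bartosiewicz, N. Martins and D. F. M. Torres, The second Euler--Lagrange equation of variational calculus on time scales, \emph{Eur. J. Control} 17 (2011), 9--18; arXiv:1003.5826.

\bibitem{BT} Z. Bartosiewicz and D. F. M. Torres, Noether's theorem on time scales, \emph{J. Math. Anal. Appl.} 342 (2008), 1220--1226.

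\bibitem{Bohner} M. Bohner, Calculus of variations on time scales, \emph{Dynam. Systems Appl.} 13 (2004), 339--349.

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, 2001.

\bibitem{CV} A. Cabada and D. R. Vivero, Expression of the Lebesgue $\Delta$-integral on time scales as a usual Lebesgue integral; application to the calculus of $\Delta$-antiderivatives, \emph{Math. Comput. Modelling} 43 (2006), 194--207.

\bibitem{Cesari} L. Cesari, \emph{Optimization---Theory and Applications}, Springer, 1983.

\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem{HZ} R. Hilscher and V. Zeidan, Calculus of variations on time scales: weak local piecewise $C^1_{rd}$ solutions with variable endpoints, \emph{J. Math. Anal. Appl.} 289 (2004), 143--166.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

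\bibitem{KMO} C. Kane, J. E. Marsden and M. Ortiz, Symplectic-energy-momentum preserving variational integrators, \emph{J. Math. Phys.} 40 (1999), 3353--3371.

\bibitem{KKS} K. M. Khanin, D. V. Khmelev and A. N. Sobolevskii, On the velocities of Lagrangian minimizers, \emph{Mosc. Math. J.} 5 (2005), 157--169; see also arXiv:math/0312395.

\bibitem{MS} B. S. Mordukhovich and I. Shvartsman, The approximate maximum principle in constrained optimal control, \emph{SIAM J. Control Optim.} 43 (2004), 1037--1062.

\bibitem{Torres} D. F. M. Torres, Comment on ``Noether's-type theorems on time scales'', arXiv:2209.08063.

\end{thebibliography}

\end{document}
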